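# Size versus Accuracy in Cost-Independent Approximate Linear Programs for the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toriello showed that an *approximate linear program* (ALP) with $n^2+1$ variables and exponentially many constraints reproduces the Held-Karp bound for the *traveling salesman problem* (TSP). We study how far either count can be reduced when the reduction is chosen before the costs are known. For $1\le\alpha\le n$, we prove that any $n^2/\alpha$ basis functions on the states of the TSP's dynamic program, however nonlinear, lose a factor $\Omega(\alpha/\sqrt{\log(e\alpha)})$ against the Held-Karp bound on some symmetric metric instance. For $\alpha\le n/4$, an explicit basis of this size loses at most $6\alpha$ on all such instances. A constant-factor guarantee therefore requires $\Theta(n^2)$ basis functions. We also show that if Toriello's ALP keeps its depot constraints and a fixed set of $M$ others, $n^5\le M\le 2^n$, the best possible worst-case overestimate on symmetric metrics is a factor $\Theta(\sqrt{n/\log M})$.

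## 1 Introduction

A *dynamic program* (DP) that is too large to solve can still be bounded by writing it as a *linear program* (LP) and confining the value function to the span of a few basis functions. This technique is called *approximate linear programming* (ALP) [5, 18]. How many basis functions does a good bound require? The *traveling salesman problem* (TSP) is a natural place to ask, since it has both a classical DP [3, 11] and a standard benchmark, the *Held-Karp* bound [4, 12].

Toriello [21] proposed approximating the TSP's cost-to-go by an affine function of the set of remaining cities, with coefficients that depend on the current city. He later proved that the resulting bound equals the Held-Karp bound for all costs [20]. This ALP has quadratically many variables and exponentially many constraints, and the equivalence does not say whether either count is necessary. There are exponentially many states, so a better choice of nonlinear functions might conceivably give a comparable bound with far fewer variables.

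Known lower bounds do not settle the question. Exact LP formulations of the TSP need exponentially many inequalities [7], and Pelleriti and Pokutta [17] recently proved the same for formulations within a factor $1.0088$ on metric instances. These results count inequalities and leave equations free. The dual of an ALP already has exponentially many non-negative variables, and the basis functions are its equations. Dimension lower bounds for linear approximation of a prescribed class of functions, e.g. [1, 13], are closer in spirit. However, an ALP need not approximate any prescribed function: any feasible solution with a large value at the initial state will do. On the positive side, aggregating commodities is a familiar way to trade strength for size [14]. For the TSP, its extremes are the single-commodity formulation of Gavish and Graves [9] and the multi-commodity formulation of Wong [24]. We know of no earlier lower bound on the dimension an arbitrary basis needs to approximate the Held-Karp bound.

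Our goal is to show that no cost-independent basis does much better than aggregation. The paper makes two contributions, both for symmetric metric costs:

i) For $4n\le m\le n^2$ and $\alpha=n^2/m$, the best worst-case ratio between the Held-Karp bound and an ALP with $m$ cost-independent basis functions lies between $\Omega(\alpha/\sqrt{\log(e\alpha)})$ and $6\alpha$. The lower bound assumes nothing about the functions' degree, symmetry or computability. Its instances place three cities at one point and all others at the depot.

ii) Keeping only a sample of the constraints is a standard way to solve an ALP [6]. For Toriello's ALP, with its depot constraints retained, every cost-independent choice of $M\ge2$ other constraints overestimates the Held-Karp bound by a factor $\Omega(\sqrt{n/\log M})$ on some instance. This is tight for $n^5\le M\le2^n$.

Section 2 defines the bounds and states the results we use. Section 3 proves the main theorem, on basis functions. Section 4 treats constraints, and Section 5 closes with open questions.

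## 2 Formulation and Preliminaries

We follow the notation of [20], including writing $i$ for $\{i\}$. The cities are $N=\{1,\dots,n\}$, the depot is $0$, and $c_{ij}$ is the cost of traveling from $i$ to $j$. We call $c$ a *metric* if it is non-negative and symmetric and satisfies the triangle inequality. The optimal tour cost is $z^*(c)$, and $z_{HK}(c)$ is the optimal value of the subtour elimination LP.

For $\varnothing\ne W\subseteq N$, the *cut metric* $c^W$ has $c^W_{ij}=1$ if exactly one of $i,j$ is in $W$, and $c^W_{ij}=0$ otherwise. It satisfies $z_{HK}(c^W)=z^*(c^W)=2$.

A state $(i,U)$ records the current city and the set of unvisited cities. Let
$$\mathcal S=\{(0,N)\}\cup\{(i,U):i\in N,\ U\subseteq N\setminus i\}.$$
For a linear subspace $V\subseteq\mathbb R^{\mathcal S}$, the span of the basis functions, the ALP bound is
$$
\begin{aligned}
z_V(c):=\max_{y\in V}\ \ &y_{0,N}\\
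\text{s.t. }\ &y_{0,N}-y_{j,N\setminus j}\le c_{0j},&&j\in N\\
&y_{i,U\cup j}-y_{j,U}\le c_{ij},&&i\ne j\in N,\ U\subseteq N\setminus\{i,j\}\\
&y_{i,\varnothing}\le c_{i0},&&i\in N.
\end{aligned}\tag{1}
$$
For $c\ge0$ we have $0\le z_V(c)\le z^*(c)$. Throughout, $V$ is fixed before $c$ is chosen. Some such restriction is necessary, since the span of the true cost-to-go is one-dimensional and gives the exact optimum.

Toriello's space $V_{\rm aff}$ leaves $y_{0,N}$ free and sets $y_{i,U}=\pi_{i0}+\sum_{k\in U}\pi_{ik}$. For this space the constraints of (1) read
$$y_{0,N}\le c_{0i}+\pi_{i0}+\sum_{k\in N\setminus i}\pi_{ik},\qquad \pi_{i0}\le c_{i0},\qquad i\in N,\tag{2a}$$
$$\pi_{i0}-\pi_{j0}+\pi_{ij}+\sum_{k\in U}(\pi_{ik}-\pi_{jk})\le c_{ij},\qquad i\ne j\in N,\ U\subseteq N\setminus\{i,j\}.\tag{2b}$$

We use three known facts. The second is the LP dual of the statement that degree constraints do not affect the Held-Karp bound of a metric.

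**Lemma 1.** *Let $n\ge3$.*

*(a)* ([20, 21]) *$z_{V_{\rm aff}}(c)=z_{HK}(c)$ for all costs $c$.*

*(b)* ([10]) *For every metric $c$ there are weights $\omega_W\ge0$, $\varnothing\ne W\subseteq N$, with $\sum_W\omega_Wc^W\le c$ and $2\sum_W\omega_W=z_{HK}(c)$.*

*(c)* ([23]) *$z^*(c)\le\frac32z_{HK}(c)$ for every metric $c$.*

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix, $\preceq$ is the semidefinite order, and $\mathbf 1[\cdot]$ is the indicator of a condition. A *triple* is a three-element subset of $N$. Logarithms are natural unless indicated.

## 3 The Number of Basis Functions

Our main result gives the accuracy available at each dimension between $4n$ and $n^2$, up to the square root of a logarithm.

**Theorem 2.** *Let $n\ge12$, $n\le m\le n^2$ and $\rho=m/n^2$.*

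*(a) For every subspace $V\subseteq\mathbb R^{\mathcal S}$ of dimension at most $m$, there is a triple $S$ with*
$$z_V(c^S)\lesssim\rho\sqrt{\log(e/\rho)},\qquad\text{whereas}\qquad z_{HK}(c^S)=2.$$

*(b) If $m\ge4n$, there is a subspace $V\subseteq V_{\rm aff}$ of dimension at most $m$ with $z_V(c)\ge(\rho/6)\,z_{HK}(c)$ for every metric $c$.*

We prove (b) first. For (a), we map each solution of (1) to an $n\times n$ matrix of averaged discrete derivatives. Feasibility for $c^S$ forces the entries indexed by $S$ to be large, while the low dimension of $V$ forces them to be small.

The choice of average is the main difficulty. Consider the number of unvisited cities in a group of size $\beta$. Scaled linearly into $[-1,1]$, it has derivatives of order $1/\beta$. If it is instead centered, divided by $\sqrt\beta$ and truncated to $[-1,1]$, its derivatives at a uniformly random state average about $1/\sqrt\beta$. To remove this apparent advantage of nonlinear functions, we average over a distribution that depends on $V$.

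### 3.1 Grouping Cities

The construction is the ALP counterpart of commodity aggregation [9, 14].

*Proof of Theorem 2(b).* Let $r=\lfloor m/n\rfloor-3\ge m/(5n)$. Partition $N$ into groups $N_1,\dots,N_r$ of size at most $\beta=\lceil n/r\rceil\le6/\rho$. Let $V$ consist of the vectors with $y_{0,N}$ arbitrary and
$$y_{i,U}=\pi_{i0}+\sum_{k\in U}\theta_k+\sum_{l=1}^r\pi_{il}\,|U\cap N_l|.$$
Then $V\subseteq V_{\rm aff}$ and $\dim V\le n(r+2)+1\le m$.

By Lemma 1(b) and linearity, it suffices to find, for each $W$, a vector in $V$ that is feasible for $c^W$ and has value $2/\beta$. Choose $k\in W$, let $N_l$ be its group, and define on all of $\mathcal S$
$$y_{i,U}=\tfrac2\beta\mathbf 1[k\in U]+\mathbf 1[i\in W]\Big(1-\tfrac2\beta|U\cap N_l|\Big).$$
We have $y_{0,N}=2/\beta$ and $y_{i,\varnothing}=c^W_{i0}$. For every transition, including those out of the depot,
$$
y_{i,U\cup j}-y_{j,U}=
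\begin{cases}
0,&i,j\notin W,\\
\frac2\beta(\mathbf 1[j=k]-\mathbf 1[j\in N_l])\le0,&i,j\in W,\\
1-\frac2\beta|(U\cup j)\cap N_l|\le1,&i\in W,\ j\notin W,\\
\frac2\beta(\mathbf 1[j=k]+|U\cap N_l|)-1\le1,&i\notin W,\ j\in W.
\end{cases}
$$
The last case uses $j\notin U$. Thus $y$ is feasible for $c^W$. □

### 3.2 Averaged Derivatives

For $f:2^N\to\mathbb R$ and $k\in N$, let $D_kf(U)=f(U\cup k)-f(U\setminus k)$. For $T\subseteq N$, let $D_T$ be the composition of the operators $D_k$, $k\in T$.

Given $\gamma\in\mathbb R^N$, let $\bar\gamma_k$ be the point of $[-1,1]$ nearest to $\gamma_k$, and put
$$\xi_k=(2+\bar\gamma_k)/12\in[1/12,1/4].$$
For $\tau\in[-1,1]$, form a random set $U$ by including each city $k$ independently with probability $p_k=1/2+\tau\xi_k\in[1/4,3/4]$. Denote the mean of $f(U)$ by $P_{\gamma,\tau}f$.

In the orthonormal Fourier basis of this product measure, the coefficient of $f$ at $T$ is $\prod_{k\in T}\sqrt{p_k(1-p_k)}\cdot P_{\gamma,\tau}D_Tf$, up to sign; see [16, Chapter 8]. Bessel's inequality gives
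$$\sum_{|T|=d}(P_{\gamma,\tau}D_Tf)^2\le(16/3)^d\,P_{\gamma,\tau}(f^2).\tag{3}$$

Now let $\mu$ be a probability distribution on $\mathbb R^N$. Draw $\gamma$ from $\mu$, draw $\tau$ independently with density
$$w(\tau)=3|\tau|(1-|\tau|),\qquad-1\le\tau\le1,$$
and then draw $U$ as above. We write $\mathbb E_\mu$ for the expectation over these choices, and set $\nabla_\mu f=(\mathbb E_\mu D_kf)_{k\in N}$. By (3) and Jensen's inequality,
$$\|\nabla_\mu f\|^2\lesssim\mathbb E_\mu f^2.\tag{4}$$

The next lemma chooses $\mu$ so that a given family of gradients does not concentrate in any direction.

**Lemma 3.** *Let $n\ge12$, $0<\rho\le1$ and $\ell=\log(e/\rho)$, and let a function $F_S:2^N\to[-4,4]$ be given for each triple $S$. There are a distribution $\mu$, a set $X\subseteq N$ with $|X|\ge n/2$, and vectors $h_S\in\mathbb R^N$ such that:*

*(a) $\|h_S\|\lesssim1$ and $\|\nabla_\mu F_S-h_S\|^2\lesssim\rho$ for every $S$;*

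*(b) for every vector $q$ supported on $X$, the average of $\langle h_S,q\rangle^2$ over the triples $S\subseteq X$ is $\lesssim(\ell/n)\|q\|^2$.*

*Proof.* Let $\mathcal M$ be the convex set of distributions with $\Pr(|\gamma_k|\ge1)\le\rho$ for every $k$. For $\mu\in\mathcal M$ define
$$h_S(\mu)_k=\mathbb E_\mu\big[\mathbf 1[|\gamma_k|<1]\,D_kF_S\big].$$
Then $\|h_S(\mu)\|\lesssim1$ by (3). By Cauchy-Schwarz and (3),
$$\|\nabla_\mu F_S-h_S(\mu)\|^2\le\rho\sum_k\mathbb E_\mu(P_{\gamma,\tau}D_kF_S)^2\lesssim\rho.$$
So (a) holds for every $\mu\in\mathcal M$.

Let $\mathcal E$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. Fix $\Sigma\in\mathcal E$, and let $\mu$ be the distribution of $\gamma=\Sigma^{1/2}\zeta/\sqrt{2\ell}$, where $\zeta$ is a standard Gaussian vector. Since $\Pr(|\gamma_k|\ge1)\le2e^{-\ell}\le\rho$, we have $\mu\in\mathcal M$.

For fixed $S$ and $\tau$, the function $H_\tau(\gamma)=P_{\gamma,\tau}F_S$ is Lipschitz and bounded by 4 in absolute value. Almost surely no $|\gamma_k|$ equals 1, and then
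$$\partial_kH_\tau(\gamma)=\frac\tau{12}\mathbf 1[|\gamma_k|<1]\,P_{\gamma,\tau}D_kF_S.$$
Gaussian integration by parts gives
$$\Sigma^{1/2}\,\mathbb E[\operatorname{grad}H_\tau(\gamma)]=\sqrt{2\ell}\;\mathbb E[\zeta H_\tau(\gamma)].$$
The coordinates of $\zeta$ are orthonormal, so $\|\mathbb E[\zeta H_\tau(\gamma)]\|\le4$. Hence, for every $S$,
$$\|\Sigma^{1/2}h_S(\mu)\|\le4\sqrt{2\ell}\int_{-1}^1\frac{12\,w(\tau)}{|\tau|}\,d\tau=144\sqrt{2\ell}.\tag{5}$$

The average of $h_S^\top\Sigma h_S$ over all triples is linear in $\Sigma$, which ranges over the compact convex set $\mathcal E$. It is convex and continuous in the tuple $(h_S)_S$. The tuples $(h_S(\mu))_S$ with $\mu\in\mathcal M$ form a convex set, because $h_S(\mu)$ is linear in $\mu$. By (5) and the minimax theorem [19], there is therefore a single $\mu\in\mathcal M$ with
$$\max_{\Sigma\in\mathcal E}\operatorname{tr}(K\Sigma)\lesssim\ell,\qquad\text{where } K=\binom n3^{-1}\sum_Sh_S(\mu)h_S(\mu)^\top.$$

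We finish with the semidefinite form of Pietsch factorization; cf. [22]. The maximization is strictly feasible, so by duality there is a diagonal matrix $\Lambda\succeq K$ with $\operatorname{tr}\Lambda\lesssim\ell$. Its entries are non-negative. Let $X$ index its $\lceil n/2\rceil$ smallest diagonal entries, each of which is $\lesssim\ell/n$. Then $q^\top Kq\lesssim(\ell/n)\|q\|^2$ for $q$ supported on $X$. At least a constant fraction of all triples lie in $X$, which proves (b). □

### 3.3 Three Distant Cities

For $y\in\mathbb R^{\mathcal S}$ and $i\in N$, define $f_i(U)=y_{i,U\setminus i}$ for all $U\subseteq N$, and let $\bar f=\frac1n\sum_if_i$. These functions depend linearly on $y$, and $f_i(U)$ does not depend on whether $i\in U$. The constraints of (1) become
$$y_{0,N}\le c_{0j}+f_j(N),\qquad f_i(U)\le c_{ij}+f_j(U)\ \ (i\notin U,\ j\in U),\qquad f_i(\varnothing)\le c_{i0}.\tag{6}$$

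We will also need a correction term. For a triple $S=\{a,b,t\}$, put
$$\chi_S=\tau^2(\xi_a\xi_b+\xi_a\xi_t+\xi_b\xi_t)-\tfrac14,\qquad\Theta_S(f)=\mathbb E_\mu[\chi_S\,D_Sf].$$
Note that $|\chi_S|\le1/4$. For every $f$,
$$\sum_S\Theta_S(f)^2\lesssim\mathbb E_\mu f^2,\qquad|\Theta_S(f)|\lesssim\mathbb E_\mu|f|.\tag{7}$$
The first bound follows from (3) and Jensen's inequality. The second holds because, given $\gamma$, $\tau$ and $U\setminus S$, each value of $U\cap S$ has probability at least $1/64$.

The next lemma says that the derivative matrix of a feasible solution is close to having three equal rows and no other non-zero rows. Any deviation from this form increases the entries indexed by $S$. We write $\mathbf 1_S$ for the indicator vector of $S$.

**Lemma 4.** *Let $n\ge4$, let $S$ be a triple, and let $y$ satisfy (6) for $c^S$ with $z:=y_{0,N}\ge0$. Then $|f_i|\le2$ for all $i$. Moreover, there are functions $u:2^N\to[-2,2]$ and $F:2^N\to[-4,4]$ with the following property. For every $\mu$ there is a number $\eta\ge0$ such that the matrix $G_{ik}=\mathbb E_\mu D_k(u-f_i)$ satisfies*
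$$\|G-\mathbf 1_S(\nabla_\mu F)^\top\|^2\lesssim\eta,\tag{8}$$
$$\sum_{a,b\in S,\ a\ne b}G_{ab}\ \ge\ 2z+\frac\eta{288}+2\Theta_S(\bar f)-O(1/n).\tag{9}$$

*Proof.* Every state can be reached from the initial state at cost at most 2, and the tour can be completed from it at cost at most 2. Summing constraints along these paths gives $z-2\le f_i\le2$.

*The cities at the depot.* Let $B=N\setminus S$, and define
$$
u(U)=\begin{cases}\min_{j\in B\cap U}f_j(U),&B\cap U\ne\varnothing,\\ \max_{i\in B}f_i(U),&B\cap U=\varnothing.\end{cases}
$$
Costs within $B$ are zero, so (6) gives $u(U\cup i)\le f_i(U)\le u(U\setminus i)$ for $i\in B$. Thus
$$D_iu\le0\quad\text{and}\quad|u-f_i|\le|D_iu|,\qquad i\in B.\tag{10}$$
Also $u(N)\ge z$ and $u(\varnothing)\le0$ by (6). The monotonicity in (10) then yields
$$u(U)\ge z\ \text{ if }S\subseteq U,\qquad u(U)\le0\ \text{ if }S\cap U=\varnothing.\tag{11}$$

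*The distant cities.* For $A\subseteq B$ let
$$\sigma(A)=\sum_{T\subseteq S}\ \sum_{i\in S\setminus T}\ \sum_{j\in T}\big(f_j(A\cup T)-f_i(A\cup T)\big).$$
By (6), each of these twelve terms is non-negative. Label the edge of the cube $2^S$ between $T$ and $T\cup i$ with the number $f_i(A\cup T)$. At each vertex $T\ne\varnothing,S$, two terms of $\sigma(A)$ are differences that link the labels of the three incident edges. These six vertices form a cycle and meet every edge of the cube. Hence any two labels differ by at most $\sigma(A)$.

Fix $a_0\in S$, and set $v(U)=f_{a_0}(U\setminus S)$ and $F=u-v$. We have shown that
$$|v(U)-f_i(U)|\le\sigma(U\setminus S),\qquad i\in S.\tag{12}$$
Neither $u$ nor $F$ depends on $\mu$. Now fix $\mu$, and define
$$J_\gamma(\tau)=\sum_{i\in B}P_{\gamma,\tau}|D_iu|,\qquad\eta_1=\mathbb E_\mu\int_{-1}^1(1-|s|)^2J_\gamma(s)\,ds,\qquad\eta_2=\mathbb E_\mu\,\sigma(U\setminus S).$$
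We take $\eta=\eta_1+\eta_2$.

*Proof of (8).* For $i\in S$, row $i$ of the matrix in (8) is $\nabla_\mu(v-f_i)$. Since $|v-f_i|\le4$, (4) and (12) bound its squared norm by $O(\eta_2)$.

For $i\in B$, the row is $\nabla_\mu(u-f_i)$. Cauchy-Schwarz in the variable $\tau$, Jensen's inequality in $\gamma$, and (3) give
$$\|\nabla_\mu(u-f_i)\|^2\lesssim\mathbb E_\mu\int_{-1}^1w(s)^2\,P_{\gamma,s}\big((u-f_i)^2\big)\,ds.$$
Here $w(s)^2\le9(1-|s|)^2$, and $(u-f_i)^2\le4|D_iu|$ by (10). The sum over $i\in B$ is thus $O(\eta_1)$.

*Proof of (9).* The left-hand side of (9) equals
$$2\sum_{k\in S}\mathbb E_\mu D_ku-\sum_{a,b\in S,\ a\ne b}\mathbb E_\mu D_bf_a.\tag{13}$$
We begin with the second sum. For distinct $a,b\in S$ and $U$ containing neither,
$$-D_bf_a(U)-D_af_b(U)=\big(f_b(U\cup b)-f_a(U\cup b)\big)+\big(f_a(U\cup a)-f_b(U\cup a)\big).$$
These are two terms of $\sigma(U\setminus S)$. Each of the twelve terms arises from one pair $\{a,b\}$ and one status (in or out of $U$) of the third city. Given $\gamma$, $\tau$ and $U\setminus S$, each status has probability at least $1/4$. Therefore
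$$-\sum_{a,b\in S,\ a\ne b}\mathbb E_\mu D_bf_a\ge\eta_2/4.\tag{14}$$

For the first sum in (13), fix $\gamma$. For $T\subseteq S$, let $\varphi_T(\tau)$ be the mean of $u((U\setminus S)\cup T)$ under $P_{\gamma,\tau}$. Its derivative in $\tau$ is the mean of $\sum_{i\in B}\xi_iD_iu((U\setminus S)\cup T)$. By (10) and $\xi_i\ge1/12$, each $\varphi_T$ is non-increasing, and
$$J_\gamma(\tau)\le-12\sum_{T\subseteq S}\varphi_T'(\tau).\tag{15}$$
By (11), $\varphi_S\ge z$ and $\varphi_\varnothing\le0$.

Let $\Psi(\tau)=\sum_{k\in S}P_{\gamma,\tau}D_ku-\chi_SP_{\gamma,\tau}D_Su$. With each $\varphi_T$ evaluated at $\tau$, we have the identity
$$\Psi(\tau)=\varphi_S-\varphi_\varnothing+\tau\sum_{k\in S}\xi_k\big(\varphi_S+\varphi_\varnothing-\varphi_k-\varphi_{S\setminus k}\big).\tag{16}$$
To verify it, condition on $U\setminus S$. Both sides are linear in $u$, so it suffices to check the monomials in $Z_k=\mathbf 1[k\in U]-1/2$, $k\in S=\{a,b,t\}$. For $1$, $Z_a$, $Z_aZ_b$ and $Z_aZ_bZ_t$, both sides equal $0$, $1$, $\tau(\xi_a+\xi_b)$ and $1/4$, respectively.

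For $\tau\ge0$, let $\Delta_T=\varphi_T(-\tau)-\varphi_T(\tau)\ge0$. Adding (16) at $\tau$ and at $-\tau$ gives
$$
\begin{aligned}
\Psi(\tau)+\Psi(-\tau)={}&2\varphi_S(\tau)-2\varphi_\varnothing(-\tau)+\Big(1-\tau\sum_{k\in S}\xi_k\Big)(\Delta_S+\Delta_\varnothing)\\
&+\tau\sum_{k\in S}\xi_k(\Delta_k+\Delta_{S\setminus k}).
\end{aligned}
$$
Each of the eight $\Delta_T$ has coefficient at least $\tau/12$. By (15),
$$\Psi(\tau)+\Psi(-\tau)\ge2z+\frac\tau{144}\int_{-\tau}^\tau J_\gamma(s)\,ds.$$
Multiply by $w(\tau)$ and integrate over $[0,1]$, using $\int_0^1w=1/2$ and
$$\int_{|s|}^1\tau w(\tau)\,d\tau=\tfrac14(1-|s|)^2(1+2|s|+3s^2)\ge\tfrac14(1-|s|)^2.$$
After averaging over $\gamma$, we obtain
$$\sum_{k\in S}\mathbb E_\mu D_ku\ge z+\frac{\eta_1}{576}+\Theta_S(u).\tag{17}$$

It remains to replace $u$ by $\bar f$ in the last term. Since $|\varphi_T|\le2$, (15) gives $\int_{-1}^1J_\gamma\lesssim1$. By (10) and the boundedness of $w$,
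$$\mathbb E_\mu|u-\bar f|\le\frac1n\big(12+\mathbb E_\mu J_\gamma(\tau)\big)\lesssim\frac1n.$$
Hence $\Theta_S(u)=\Theta_S(\bar f)+O(1/n)$ by (7). Substituting (14) and (17) into (13) proves (9). □

### 3.4 A Dimension Inequality

The last ingredient is linear-algebraic. Its determinant maximization follows an idea used in optimal design [15]; Forster's sign-rank bound [8] rests on a related rescaling. This is also where we use the third distant city: it carries the same row as the other two, but is nearly independent of the entry being estimated.

**Lemma 5.** *Let $|X|=\nu\ge3$, $\delta\ge1/\nu$, $\kappa\ge1$ and $\varepsilon\ge0$. Let $L\subseteq\mathbb R^{X\times X}$ be a subspace of dimension at most $\delta\nu^2$. For each triple $S\subseteq X$, let $G^S\in L$ and $h_S\in\mathbb R^X$ be given, with $\|h_S\|\lesssim1$. Choose distinct $a,b,t\in X$ uniformly at random, put $S=\{a,b,t\}$, and suppose that*
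$$\mathbb E\|G^S-\mathbf 1_Sh_S^\top\|^2\le\varepsilon,\qquad\mathbb E\,h_Sh_S^\top\preceq(\kappa/\nu)I.$$
*Then $\mathbb E\,G^S_{ab}\lesssim\sqrt{\delta(\kappa\delta+\varepsilon)}$.*

*Proof.* Write $G=G^S$, $h=h_S$ and $Y=G-\mathbf 1_Sh^\top$. Let $\Pi$ be the orthogonal projection onto $L$. Regard a matrix as the list of its rows, so that $\Pi$ has $\nu\times\nu$ blocks $\Pi_{ij}$ with $(\Pi G)_i=\sum_j\Pi_{ij}G_j$. Then $0\preceq\Pi_{ii}\preceq I$ and
$$\sum_{i,j}\|\Pi_{ij}\|^2=\sum_i\operatorname{tr}\Pi_{ii}=\dim L\le\delta\nu^2.\tag{18}$$

Let $e_b$ and $e_{ab}$ denote the standard unit vectors and matrices, and put $q=(\Pi_{aa}+\Pi_{ba})e_b$. This vector does not depend on $t$. Since $G=\Pi G$,
$$G_{ab}=\langle G,\Pi e_{ab}\rangle=\langle Y,\Pi e_{ab}\rangle+\langle h,\Pi_{ta}e_b\rangle+\langle h,q\rangle.\tag{19}$$
By (18),
$$\mathbb E\|\Pi e_{ab}\|^2\lesssim\delta,\qquad\mathbb E\|\Pi_{ta}e_b\|^2\lesssim\delta/\nu\le\delta^2,\qquad\mathbb E\|q\|^2\lesssim\delta.$$
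The first two terms of (19) therefore have expectations $O(\sqrt{\delta\varepsilon})$ and $O(\delta)$. It remains to bound $\mathbb E\langle h,q\rangle$.

Row $t$ of the equation $G=\Pi G$ reads
$$(I-\Pi_{tt})h=\Pi_{ta}h+\Pi_{tb}h-(Y-\Pi Y)_t.$$
Put $R_i=(I-\Pi_{ii})^2$. Using (18), $\|h\|\lesssim1$ and $\|Y-\Pi Y\|\le\|Y\|$, we get
$$\mathbb E\,h^\top R_th\lesssim\delta+\varepsilon.\tag{20}$$
Moreover, $0\preceq R_i\preceq I$ and $\frac1\nu\sum_i\operatorname{tr}(I-R_i)\le\frac2\nu\sum_i\operatorname{tr}\Pi_{ii}\le2\delta\nu$.

We claim that there is a matrix $Q\succeq0$, with every $Q+R_i$ invertible, such that
$$\frac1\nu\sum_i(Q+R_i)^{-1}\preceq2I,\qquad\operatorname{tr}Q\le2\delta\nu.\tag{21}$$
Choose $Q\succeq0$ to maximize
$$\frac1\nu\sum_i\log\det(Q+R_i)-2\operatorname{tr}Q,$$
where $\log0=-\infty$. The objective is upper semicontinuous, is finite at $I$, and tends to $-\infty$ as $\operatorname{tr}Q\to\infty$. So a maximizer exists and has finite value. Its derivative in every positive semidefinite direction is non-positive, which is the first inequality of (21). Its derivative under scaling of $Q$ vanishes, so
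$$2\operatorname{tr}Q=\frac1\nu\sum_i\operatorname{tr}\big(Q(Q+R_i)^{-1}\big).$$
Since $(Q+R_i)^{-1}\succeq(Q+I)^{-1}\succeq I-Q$,
$$\operatorname{tr}\big(Q(Q+R_i)^{-1}\big)=\nu-\operatorname{tr}\big(R_i(Q+R_i)^{-1}\big)\le\operatorname{tr}(I-R_i)+\operatorname{tr}Q.$$
Averaging over $i$ gives the second inequality of (21).

Finally, by Cauchy-Schwarz,
$$\big(\mathbb E\langle h,q\rangle\big)^2\le\mathbb E\big[h^\top(Q+R_t)h\big]\cdot\mathbb E\big[q^\top(Q+R_t)^{-1}q\big].$$
We have $\mathbb E\,h^\top Qh\le(\kappa/\nu)\operatorname{tr}Q\le2\kappa\delta$, so by (20) the first factor is $O(\kappa\delta+\varepsilon)$. Given $a$ and $b$, the city $t$ is uniform on $\nu-2$ values. By (21), the second factor is thus at most $\frac{2\nu}{\nu-2}\mathbb E\|q\|^2\lesssim\delta$. □

### 3.5 Proof of the Lower Bound

*Proof of Theorem 2(a).* Let $\ell=\log(e/\rho)$, and note that $\rho\ge1/n$. For each triple $S$, take an optimal solution $y^S\in V$ for $c^S$, with value $z_S\ge0$. Let $f_i^S$ and $\bar f^S$ be its associated functions, and let $u_S$ and $F_S$ be given by Lemma 4. Apply Lemma 3 to the family $(F_S)$ to obtain $\mu$, $X$ and $(h_S)$. For this $\mu$, let $G^S$ and $\eta_S$ be as in Lemma 4. Below, $S=\{a,b,t\}$ is a uniformly random triple in $X$, in random order, and $\bar\eta=\mathbb E\,\eta_S$.

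We first bound the correction term. Let $k=\binom{|X|}3$, and consider the $k\times k$ matrix $Z$ with entries $Z_{S,S'}=\Theta_{S'}(\bar f^S)$, indexed by triples in $X$. Its rows are images of vectors in $V$ under one linear map, so its rank is at most $m$. By (7), each row has norm $O(1)$. The standard inequality $|\operatorname{tr}Z|\le\sqrt{\operatorname{rank}Z}\,\|Z\|$ (cf. [1]) gives
$$\big|\mathbb E\,\Theta_S(\bar f^S)\big|=\frac{|\operatorname{tr}Z|}k\lesssim\sqrt{\frac mk}\lesssim\sqrt{\frac\rho n}\le\rho.$$
Averaging (9) now yields
$$6\,\mathbb E\,G^S_{ab}\ge2\,\mathbb E z_S+\bar\eta/288-O(\rho).\tag{22}$$

Next, row $i$ of $G^S$ is $\nabla_\mu u_S-\nabla_\mu f_i^S$. So $G^S$ is the sum of a matrix with equal rows and the image of $y^S$ under a fixed linear map. All the $G^S$ therefore lie in one subspace of dimension at most $n+m\le2m$, and the same holds for their $X\times X$ submatrices.

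Apply Lemma 5 to these submatrices and to the restrictions of the $h_S$ to $X$. We may take $\delta=2m/|X|^2$, which satisfies $1/|X|\le\delta\le8\rho$. By Lemma 3(b) we may take $\kappa\lesssim\ell$, and by (8) and Lemma 3(a) we may take $\varepsilon\lesssim\bar\eta+\rho$. Thus
$$\mathbb E\,G^S_{ab}\lesssim\rho\sqrt\ell+\sqrt{\rho\bar\eta}.$$
Together with (22), this gives an absolute constant $C$ with
$$\mathbb Ez_S+\bar\eta\le C\rho\sqrt\ell+C\sqrt{\rho\bar\eta}\le C\rho\sqrt\ell+\bar\eta+C^2\rho/4.$$
Hence $\mathbb Ez_S\lesssim\rho\sqrt\ell$, and some triple has value at most this average. □

The zero distances in Theorem 2(a) are not essential. The LP value $z_V(c)$ is finite and piecewise linear on $c\ge0$, and so it is continuous there. A small perturbation of $c^S$ gives the same conclusion, up to constants, for distinct points on a line, where the Held-Karp bound is exact.

## 4 The Number of Constraints

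We now keep the basis $V_{\rm aff}$ and discard constraints. For a cost-independent family $\mathcal F$ of indices $(i,j,U)$, let $z_{\mathcal F}(c)$ be the supremum of $y_{0,N}$ subject to (2a) and the constraints (2b) indexed by $\mathcal F$. By Lemma 1(a), $z_{\mathcal F}\ge z_{HK}$, but $z_{\mathcal F}$ need not be a valid bound on the tour cost. The sampling guarantees of de Farias and Van Roy [6] use a distribution derived from an optimal policy. The following theorem shows the loss when no such information is available.

**Theorem 6.** *Let $n$ be sufficiently large.*

*(a) If $M\ge2$ and $|\mathcal F|\le M$, some cut metric $c$ has $z_{\mathcal F}(c)\gtrsim\sqrt{n/\log M}\;z_{HK}(c)$.*

*(b) If $n^5\le M\le2^n$, there is a family $\mathcal F$ with $|\mathcal F|\le M$ and $z_{\mathcal F}(c)\lesssim\sqrt{n/\log M}\;z_{HK}(c)$ for every metric $c$.*

*Proof.* For a vector $d$, write $d(U)=\sum_{k\in U}d_k$.

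(a) Let $\Delta=\sqrt{2n\log(4M+4)}$. If $n<5\Delta$, the claim follows from $z_{\mathcal F}\ge z_{HK}$, so assume $n\ge5\Delta$. By Hoeffding's inequality and a union bound, some $s\in\{-1,1\}^N$ satisfies $|s(N)|\le\Delta$ and $|s(U\cup j)|\le\Delta$ for all $(i,j,U)\in\mathcal F$.

Let $W=\{k:s_k=1\}$ and $c=c^W$, and set $\pi_{i0}=0$ and $\pi_{ik}=c_{ik}/\Delta$. The left-hand side of (2b) is $0$ if $c_{ij}=0$, and is $\pm s(U\cup j)/\Delta$ otherwise. All retained constraints (2b) therefore hold. Both $W$ and $N\setminus W$ have at least $(n-\Delta)/2$ cities, so (2a) allows $y_{0,N}=(n-\Delta)/(2\Delta)\ge2n/(5\Delta)$. Since $z_{HK}(c)=2$, the claim follows.

(b) Let $b=\lfloor\log_2(M/(8n^4))\rfloor$, so that $1\le b\le n$ and $b\gtrsim\log M$. Partition $N$ into $b$ blocks of size at most $\lceil n/b\rceil$, and let $\lambda=\lceil\sqrt{3\lceil n/b\rceil}\,\rceil$.

There is a sample space of at most $8n^2$ vectors in $\{-1,1\}^N$ with uniform, four-wise independent coordinates [2]. Enlarge it by reversing signs on every possible subset of the blocks. Let $\mathcal U$ be the family of sets of positive coordinates of the resulting vectors, and take
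$$\mathcal F=\{(i,j,U\setminus\{i,j\}):i\ne j\in N,\ U\in\mathcal U\}.$$
Then $|\mathcal F|\le8n^42^b\le M$.

For a random $s$ in the original sample space and any vector $d'$, the variable $\langle d',s\rangle$ has second moment $\|d'\|^2$ and fourth moment at most $3\|d'\|^4$. Hölder's inequality gives $\mathbb E|\langle d',s\rangle|\ge\|d'\|/\sqrt3$. If $d'$ is supported on one block, this is at least $\|d'\|_1/\lambda$. Summing over blocks and choosing the block signs, we find that for every $d\in\mathbb R^N$,
$$\max_{U\in\mathcal U}d(U)\ge\frac{d(N)}2+\frac{\|d\|_1}{2\lambda}.$$
Consider any feasible solution of the reduced LP. Apply this inequality to the constraints for $(i,j)$ and for $(j,i)$, with $d_i=d_j=0$, and add the results:
$$\pi_{ij}+\pi_{ji}+\frac1\lambda\sum_{k\in N\setminus\{i,j\}}|\pi_{ik}-\pi_{jk}|\le2c_{ij}.\tag{23}$$

Let $R=8\lambda$. Since $R\lesssim\sqrt n$, we have $n\ge2R+2$ for large $n$. Arrange $N$ cyclically in the order of an optimal tour. Let $H$ be the $2R$-regular graph joining cities at most $R$ positions apart, and write $i\sim k$ for adjacency in $H$. By the triangle inequality, the total edge cost $c(H)$ is at most $R(R+1)z^*(c)/2$. We claim that for every $k\in N$ and $\phi\in\mathbb R^{N\setminus k}$,
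$$\frac1{n-1}\sum_{i\ne k}\phi_i-\frac1{2R}\sum_{i\sim k}\phi_i\le\frac1{2R\lambda}\sum_{ij\in E(H-k)}|\phi_i-\phi_j|.\tag{24}$$

Both sides are unchanged by adding a constant to $\phi$. By integrating over level sets, it suffices to treat the indicator of a set $A\subseteq N\setminus k$, with complement $A'$ in $N\setminus k$. The left-hand side is then at most $\min\{2R,|A|,|A'|\}/(2R)$. Deleting $k$ leaves a linear order in which every window of $R+1$ consecutive cities is a clique.

If some window has at least $R/2$ cities from each of $A$ and $A'$, at least $R^2/4=2R\lambda$ edges are cut. Otherwise, since sliding a window changes its count by at most one, the same set is in the minority in every window. Each city of that set has at least $R/2$ neighbors in the other set, so at least $4\lambda\min\{|A|,|A'|\}$ edges are cut. In both cases (24) holds.

Apply (24) with $\phi_i=\pi_{ik}$, sum over $k$, and compare with the sum of (23) over the edges of $H$:
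$$\frac1{n-1}\sum_{k\in N}\sum_{i\in N\setminus k}\pi_{ik}\le\frac{2c(H)}{2R}\le\frac{R+1}2z^*(c).$$
Finally, (2a) and $2c_{0i}\le z^*(c)$ give $y_{0,N}\le z^*(c)+\sum_{k\in N\setminus i}\pi_{ik}$ for each $i$. Averaging over $i$ yields $y_{0,N}\le(R+3)z^*(c)/2$. The result follows from Lemma 1(c) and $R\lesssim\sqrt{n/\log M}$. □

Table 1 summarizes the two theorems.

| Cost-independent reduction | Error | Unavoidable factor | Attainable factor |
|---|---|---|---|
| $n^2/\alpha$ arbitrary basis functions, $1\le\alpha\le n/4$ | Underestimate | $\Omega(\alpha/\sqrt{\log(e\alpha)})$ | $6\alpha$ |
| $M$ of the constraints (2b), $n^5\le M\le2^n$ | Overestimate | $\Omega(\sqrt{n/\log M})$ | $O(\sqrt{n/\log M})$ |

Table 1: Worst-case error relative to the Held-Karp bound on symmetric metrics.

## 5 Conclusions

Among cost-independent bases on the classical state space, Toriello's has the smallest dimension, up to a constant factor, that can guarantee any constant fraction of the Held-Karp bound on metrics. Below that dimension, grouping cities is optimal up to the square root of the logarithm of the loss. For the affine basis, a cost-independent sample of the constraints needs size $2^{\Omega(n)}$ to stay within a constant factor.

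We do not know whether the factor $\sqrt{\log(e/\rho)}$ in Theorem 2(a) can be removed. It enters the proof only through the Gaussian tail estimate in Lemma 3. Our results also do not cover bases selected after inspecting the costs, such as bases built from nearest neighbors, or DPs whose states record more of the tour's history. Whether such richer states allow a cost-independent basis of subquadratic size with a constant guarantee remains open.
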